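# The optimal size of a prior-independent basis for Gaussian process priors with unimodal spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate for a Bayesian inverse problem can be reused under a new prior if its inputs are coefficients in a fixed basis. For this reason Deveney, Mueller and Shardlow expand a spatio-temporal Biot number in Chebyshev polynomials, and not in the more accurate Karhunen–Loève (KL) basis. We determine the cost of this choice and how far it can be reduced. We consider zero-mean stationary priors whose spectral density is non-increasing in the absolute frequency, and seek one space whose mean-square error is at most that of $n$ KL terms for every such prior. On an interval, the least dimension is $(\kappa_*+o(1))n$, where $\kappa_*$ is defined by an obstacle problem and $1.40<\kappa_*<1.51$. Allowing the error to be larger by any fixed factor does not change this limit. Polynomials need $(\kappa_P+o(1))n$ terms with $1.6<\kappa_P\le1.7$, so they are close to optimal but not optimal. The squared exponential kernels alone force at least $1.21n$ terms for large $n$. For separable space-time priors with factors in this class, the total-degree Chebyshev series needs order $n^2$ terms. A hyperbolic cross needs order $n\log n$, and no basis achieves a smaller order.

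## 1 Introduction

Heat transfer in a rotating disc is governed by the Biot number, a function of time and radius that must be inferred from temperature measurements. In [5] this function is given a Gaussian process prior and replaced by a finite series, whose coefficients are the inputs to a deep surrogate. The surrogate then drives a delayed-acceptance Hamiltonian Monte Carlo sampler. The length of the series therefore sets the dimension of both the training problem and the sampling problem. The KL expansion is the most accurate series of a given length, but its basis changes with the prior, and each change requires a new surrogate. The authors of [5] avoid this by using Chebyshev polynomials of bounded total degree. They note the loss of accuracy, but do not quantify it.

Fixed bases for varying priors have been studied before. Sraj et al. [12] project onto the KL basis of a reference covariance, and observe that the averaged covariance minimises the error averaged over the hyperparameters. Reduced bases for parameterised KL expansions are developed in [8], and Legendre discretisations in [3]. Trigonometric expansions of a fixed Matérn-type field are analysed in [2]. In approximation theory, Temlyakov [13] studied subspaces that are order-optimal for many anisotropic smoothness classes at once, where hyperbolic crosses arise. It is also well known that polynomials need $\pi/2$ times the Nyquist number of terms to resolve a band-limited function [6]. We are not aware of an earlier comparison with the KL error that holds prior by prior, uniformly over all smoothnesses and length scales, or of a sharp lower bound for such a comparison.

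In this work we give both, for priors with unimodal spectra. On an interval, a fixed basis loses only a constant factor in length, and we characterise the best factor. It is attained by polynomials supplemented with sines and cosines at suitable non-harmonic frequencies. The factor for polynomials alone is strictly larger, and also exceeds $\pi/2$. In the space-time setting of [5] there is much more room for improvement, from order $n^2$ to order $n\log n$. Our main external input is the estimate of Bonami and Karoui [4] for the eigenvalues of the sinc kernel. Placing interpolation nodes according to an equilibrium measure is a standard idea of weighted potential theory [11].

Section 2 specifies the problem. Section 3 describes the method and defines the constants, and Section 4 states the results. The proofs are in Appendix A, and the numerical bounds on the constants are in Appendix B.

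## 2 Problem specification

We rescale each coordinate to $(-1,1)$. Let $\mathcal K$ be the class of covariance kernels
$$K(x-x')=\int_{\mathbb R}e^{i\xi(x-x')}S(\xi)\,d\xi,$$
where $S\ge0$ is even, integrable and non-increasing on $(0,\infty)$. It contains the Matérn kernels of every smoothness and the squared exponential kernel, at every length scale. In particular it contains both factors of the prior in [5]. We also write $K$ for the integral operator on $L^2(-1,1)$, with eigenvalues $\lambda_0(K)\ge\lambda_1(K)\ge\cdots$.

Let $V\subset L^2(-1,1)$ be a finite-dimensional real space with orthogonal projection $P_V$. We complexify when convenient, and put $\hat f(\xi)=\int_{-1}^1f(x)e^{-i\xi x}dx$. For $X\sim\mathcal{GP}(0,K)$, the mean-square error of $V$ is
$$e(V,K)=\mathbb E\|X-P_VX\|^2=\operatorname{tr}((I-P_V)K)=\int_{\mathbb R}d_V(\xi)^2S(\xi)\,d\xi,\tag{2.1}$$
where
$$d_V(\xi)=\operatorname{dist}(e^{i\xi\,\cdot},V)=\max\{|\hat f(\xi)|:f\perp V,\ \|f\|=1\}.$$
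No $V$-valued random series is closer to $X$ than $P_VX$. Our lower bounds therefore apply however the distribution of the coefficients is chosen, including by covariance interpolation as in [5]. Our upper bounds use the distribution of $P_VX$. The $n$-term KL error is
$$e_n(K)=\min_{\dim V=n}e(V,K)=\sum_{j\ge n}\lambda_j(K).$$

**Definition 2.1.** A space $V$ is *$(n,C)$-universal* for a family $\mathcal F$ of kernels if $e(V,K)\le Ce_n(K)$ for all $K\in\mathcal F$. The least dimension of such a space is $M(n,C;\mathcal F)$.

Let $\mathcal P_m$ be the polynomials of degree less than $m$, and let $M_P(n,C)$ be the least $m$ for which $\mathcal P_m$ is $(n,C)$-universal for $\mathcal K$.

On the square $(-1,1)^2$ we define errors and universality in the same way, and set $\mathcal K^{\otimes}=\{K_t\otimes K_x:K_t,K_x\in\mathcal K\}$. The space used in [5] is the total-degree space $\operatorname{span}\{T_k(t)T_l(x):k+l\le D\}$, of dimension $(D+1)(D+2)/2$.

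## 3 Methodology

The analysis has three stages:

1. Reduce the class $\mathcal K$ to the band-limited kernels.
2. Express universality as a bound on $\hat f$ for $f\perp V$, and count the zeros needed to enforce it.
3. Pass to space and time by tensor products.

We describe the first two here. The third is carried out in the proof of Theorem 4.4.

### 3.1 Band-limited priors

Let $Q_c\in\mathcal K$ have spectral density $(2\pi)^{-1}1_{[-c,c]}$ and eigenvalues $\lambda_j(c)$. The operators $Q_c$ increase with $c$, and satisfy $0\le Q_c\le I$ and $\operatorname{tr}Q_c=2c/\pi$.

**Lemma 3.1.** *A space that is $(n,C)$-universal for $\{Q_c:c>0\}$ is $(n,C)$-universal for $\mathcal K$.*

**Proof.** Since $S$ is monotone, $K=\int Q_c\,d\gamma(c)$ for a positive measure $\gamma$. If $V_K$ is an $n$-dimensional KL space of $K$, then
$$e(V,K)=\int e(V,Q_c)\,d\gamma\le C\int e(V_K,Q_c)\,d\gamma=Ce_n(K).\qquad\blacksquare$$

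Let $\mathbf K(k)$ and $\mathbf E(k)$ be the complete elliptic integrals of modulus $k$. Define $r$ on $[0,1)$, and an even function $q$ that vanishes outside $\mathcal I=(-\pi/2,\pi/2)$, by
$$r\Big(\frac{k}{\mathbf E(k)}\Big)=\frac{\pi^2}{4\mathbf E(k)\mathbf K(k)},\qquad q(s)=\int_{2|s|/\pi}^1r(y)\frac{dy}{y}\quad(s\in\mathcal I).\tag{3.1}$$
Since $(k/\mathbf E)'=\mathbf K/\mathbf E^2$, an equivalent formula is
$$q\Big(\frac{\pi k}{2\mathbf E(k)}\Big)=\frac{\pi^2}4\int_k^1\frac{dt}{t\,\mathbf E(t)^2}.\tag{3.2}$$

The function $r$ decreases from $1$ to $0$. Indeed,
$$k(1-k^2)(\mathbf{EK})'=\mathbf E^2-(1-k^2)\mathbf K^2\ge0,$$
by Cauchy–Schwarz and the identity $\int_0^{\pi/2}(1-k^2\sin^2\theta)^{-3/2}d\theta=\mathbf E/(1-k^2)$. Hence $q(s)\le\log_+(\pi/(2|s|))$. As $r(y)=1-O(y^2)$, the function $q(s)+\log|s|$ extends continuously to $s=0$.

Theorem 1 of [4] gives an absolute constant $A$ such that
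$$|\log\lambda_n(c)+2n\,q(c/n)|\le A\big(\log n+\log_+(1/c)\big),\qquad n\ge3,\quad 0<c\le\pi n/2.\tag{3.3}$$
It is stated there with $(2n+1)q(c/(n+\frac12))$. The difference is absorbed by the right-hand side, because $0\le\partial_t[t\,q(c/t)]\le1+q(c/t)$.

For fixed $0<s<\pi/2$ and $j\ge n$ we have $q(ns/j)\ge q(s)>0$. Summing (3.3) over $j\geq n$ gives
$$e_n(Q_{ns})\le e^{-2nq(s)+o(n)}.\tag{3.4}$$

### 3.2 Choice of basis

We first motivate the construction informally. By (3.3), universality asks that $n^{-1}\log|\hat f(ns)|$ be at most about $-q(s)$ for all unit $f\perp V$. Up to a vanishing constant, these logarithms extend to members of
$$\mathcal S=\{v\text{ subharmonic on }\mathbb C:\ v(z)\le|\operatorname{Im}z|\}.$$
Their Riesz measures $\Delta v/2\pi$ count the zeros of $\hat f$, and prescribing one zero costs one dimension of $V$. This suggests taking the zeros from the largest admissible function. We define
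$$U_*=\sup\{v\in\mathcal S:v\le-q\text{ on }\mathbb R\},\qquad\mu_*=\frac{\Delta U_*}{2\pi},\qquad\kappa_*=\mu_*(\mathcal I).\tag{3.5}$$

Let $\nu$ be a finite, even, positive measure with compact support in $\mathbb R$. A *discretisation* of $\nu$ is a sequence of finite symmetric multisets $\Xi_n\subset\operatorname{supp}\nu$ such that $n^{-1}\sum_{s\in\Xi_n}\delta_s\to\nu$ weakly and $0$ has multiplicity at least $n\nu(\{0\})$. It defines the spaces
$$W_n(\nu)=\operatorname{span}\{x^j\cos(nsx),\ x^j\sin(nsx):s\in\Xi_n,\ 0\le j<\operatorname{mult}(s)\},\tag{3.6}$$
of dimension $|\Xi_n|=(\nu(\mathbb R)+o(1))n$. We have $f\perp W_n(\nu)$ exactly when $\hat f$ vanishes on $n\Xi_n$, with multiplicities.

Polynomials correspond to multiples of $\delta_0$. For them we define
$$\omega(s)=\int_{\min(|s|,1)}^1\sqrt{1-t^2}\,\frac{dt}t,\qquad\kappa_P=\min\{\kappa>0:\kappa\,\omega(s/\kappa)\ge q(s)\text{ for all }s\}.\tag{3.7}$$

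## 4 Main results

### 4.1 Priors on an interval

In this subsection $C_n\ge1$ is any sequence with $\log C_n=o(n)$, for example $C_n=1$.

**Theorem 4.1.** *We have*
$$\lim_{n\to\infty}\frac{M(n,C_n;\mathcal K)}n=\kappa_*,\qquad1.40<\kappa_*<1.51.$$
*For each $\epsilon>0$, the space $W_{\lceil(1+\epsilon)n\rceil}(\mu_*|_{\mathcal I})$ is $(n,1)$-universal for $\mathcal K$ when $n$ is large enough.*

**Theorem 4.2.** *We have*
$$\lim_{n\to\infty}\frac{M_P(n,C_n)}n=\kappa_P,\qquad1.6<\kappa_P\le1.7.$$

Asymptotically, the best basis is thus between 5% and 18% shorter than the Chebyshev basis. Appendix B gives an explicit measure whose spaces achieve a factor below $1.51$.

A loss remains even if only the length scale of the temporal kernel of [5] is varied.

**Theorem 4.3.** *For $\mathcal F_{SE}=\{\exp(-(x-x')^2/2\rho^2):\rho>0\}$,*
$$\liminf_{n\to\infty}\frac{M(n,C_n;\mathcal F_{SE})}n\ge\sqrt{1-\frac4{\pi^2}}+\frac2\pi\arcsin\frac2\pi>1.21.$$

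### 4.2 Spatio-temporal priors

**Theorem 4.4.**

*(i) Put $m(i)=M_P(i,1)$. The hyperbolic cross space $\sum_{ij\le n}\mathcal P_{m(i)}\otimes\mathcal P_{m(j)}$ is $(n,1)$-universal for $\mathcal K^\otimes$. Its dimension is at most $(\kappa_P^2+o(1))\,n\log n$, and it lies in a total-degree space with $D=O(n)$.*

*(ii) Fix $C\ge1$ and non-zero $K_t,K_x\in\mathcal K$, and let*
$$\mathcal F=\{K_t(\cdot/\rho_t)\otimes K_x(\cdot/\rho_x):0<\rho_t,\rho_x\le1\}.$$
*There is $c>0$ such that, for large $n$, every $(n,C)$-universal space for $\mathcal F$ has dimension at least $cn\log n$. If it is a total-degree space, then $D\ge cn$.*

Part (ii) applies to the product of a squared exponential and a Matérn kernel used in [5], with its two length scales varied. The table summarises the number of terms needed to match $n$ KL terms.

| Priors | Chebyshev series of [5] | Best fixed basis |
|---|---|---|
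| $\mathcal K$, on an interval | $(\kappa_P+o(1))n$ | $(\kappa_*+o(1))n$ |
| $\mathcal K^\otimes$ or $\mathcal F$, in space and time | $\Theta(n^2)$ | $\Theta(n\log n)$ |

## 5 Closing remarks

We have measured the cost of making the inputs of a surrogate independent of the prior. In one variable, the polynomial basis of [5] is within a small constant of the best possible. In two variables the truncation rule matters more than the basis functions, and a hyperbolic cross attains the optimal order.

The results are asymptotic in $n$. They concern the approximation of the prior, and not the training of the surrogate or the sampler. The lower bounds on an interval use priors whose KL errors are exponentially small, and they make no claim about a Matérn family of fixed smoothness. The space-time lower bounds already arise at a fixed, moderate accuracy. The spanning functions in (3.6) should be orthonormalised before use, since systems of this type are typically ill-conditioned [1]. We have not found a closed form for $\kappa_*$, or the optimal constant in front of $n\log n$.

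# Appendix

## A Proof of the dimension bounds

### A.1 Notation

For non-real $z$, let $h_z$ be the Poisson probability measure on $\mathbb R$ at $z$. Every $v\in\mathcal S$ satisfies the Poisson inequality
$$v(z)\le|\operatorname{Im}z|+\int v\,dh_z.\tag{A.1}$$

A *profile* is an even, continuous, compactly supported, square-integrable function $p:\mathbb R\to[0,\infty]$ that is finite away from $0$. Set
$$U_p(z)=|\operatorname{Im}z|-\int p\,dh_z,$$
with $U_p=-p$ on $\mathbb R$. This function is continuous into $[-\infty,\infty)$ and harmonic off $\mathbb R$. The jump in its normal derivative gives
$$\mu_p:=\frac{\Delta U_p}{2\pi}=\frac1\pi\frac d{ds}\big(s+Hp(s)\big),\qquad Hp(s)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{p(t)}{s-t}\,dt,\tag{A.2}$$
as a distribution on $\mathbb R$. Outside the support of $p$ we have $(Hp)'\le0$, so $\mu_p\le ds/\pi$ there. If $\mu_p$ is a measure and $\operatorname{supp}p\subset(-R,R)$, then
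$$\mu_p([-R,R])=\frac2\pi\big(R+Hp(R)\big).\tag{A.3}$$
For the profile $\omega$, taking the square root with non-negative real part,
$$U_\omega(z)=\operatorname{Re}\sqrt{1-z^2}+\log\Big|\frac z{1+\sqrt{1-z^2}}\Big|,\qquad\mu_\omega=\delta_0+\frac1\pi\sqrt{1-s^{-2}}\;1_{|s|>1}\,ds.\tag{A.4}$$

We use the following compactness theorem [7, Theorem 4.1.9]. Suppose subharmonic functions $v_n$ on $\mathbb C$ are locally uniformly bounded above. Then a subsequence either tends to $-\infty$ locally uniformly, or converges in $L^1_{\rm loc}$ to a subharmonic function $v$. In the second case the Riesz measures converge vaguely, and along the subsequence
$$\limsup_n\ \sup_B(v_n-h)\le\sup_B(v-h)\tag{A.5}$$
for every compact set $B$ and continuous $h:B\to\mathbb R$.

We also use three facts from [10, Chapter 3].

- *Extended maximum principle.* Let $w$ be subharmonic and bounded above on a plane domain with non-polar boundary. If $\limsup w\le0$ at every finite boundary point, then $w\le0$.
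- *Continuity principle.* If the restriction of a subharmonic function to the support of its Riesz measure is finite and continuous at a point, then the function is continuous there.
- *Non-thinness of a line.* If $w$ is subharmonic near $0$, then $w(0)=\limsup w(s)$ as $s\to0$ through non-zero real values.

Given spaces $V_n$ and unit vectors $f_n\perp V_n$, the functions
$$v_n(z)=\frac1n\log\frac{|\hat f_n(nz)|}{\sqrt2}$$
belong to $\mathcal S$, by Cauchy–Schwarz. The Riesz measure of $v_n$ has mass $1/n$ at each zero of $\hat f_n(n\,\cdot)$, counted with multiplicity. We call any subharmonic $L^1_{\rm loc}$ limit of a subsequence of such functions a *limit function* of $(V_n)$. Limit functions belong to $\mathcal S$.

### A.2 Preparatory theory

#### Upper bounds

**Lemma A.1.** *Let $p\not\equiv0$ be a profile, and let $\nu$ be as in Section 3.2, with $\mu_p\le\nu$ on the open set $\{p>0\}$. Write $W_n=W_n(\nu)$.*

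*(a) Every limit function of $(W_n)$ satisfies $v\le U_p$.*

*(b) If $p$ is finite, then $d_{W_n}(ns)\le e^{-np(s)+o(n)}$ uniformly on $\mathbb R$.*

*(c) If $p\ge q$ and $\nu(\{0\})\ge1$, then $d_{W_n}(ns)\le e^{-nq(s)+o(n)}$ uniformly on $\mathbb R$.*

**Proof.** The Riesz measure of $v$ is at least $\nu$. Hence $v-U_p$ is subharmonic on the domain $\mathbb C\setminus\{s\in\mathbb R:p(s)=0\}$, after it is suitably defined at the origin. It is bounded above: by $\int p\,dh_z$ away from a singularity of $p$, and by subharmonicity near one. At the boundary points, $U_p$ is continuous and zero while $v\le0$. The extended maximum principle gives (a).

In (b) and (c), the bound $d_{W_n}\le\sqrt2$ lets us restrict to a compact interval $B$. If the estimate failed, we could choose unit $f_n\perp W_n$ along a subsequence such that $\sup_B(v_n+p)$, respectively $\sup_{B\setminus\{0\}}(v_n+q)$, stays above a positive number. For (b), this contradicts the compactness theorem, (a), and (A.5) with $h=-p$.

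For (c), note that $\hat f_n$ has a zero of order at least $n$ at the origin. So $v_n-\log|z|$ is subharmonic, and it is locally uniformly bounded above by the maximum principle. The function $h(s)=-q(s)-\log|s|$ is continuous on $B$. By (a), any $L^1_{\rm loc}$ limit of $v_n-\log|z|$ is at most $h$ on $B\setminus\{0\}$. The same holds at $0$ by non-thinness. The compactness theorem and (A.5), applied to $v_n-\log|z|$, give the contradiction. $\blacksquare$

**Lemma A.2.** *Suppose that $d_{W_n}(ns)\le e^{-nq(s)+o(n)}$ uniformly on $\mathbb R$. Let $\epsilon>0$ and $N=\lceil(1+\epsilon)n\rceil$. Then $W_N$ is $(n,1)$-universal for $\mathcal K$ for all large $n$.*

**Proof.** By Lemma 3.1 it suffices to treat $Q_c$. Put $c_0=(1+\epsilon/2)\pi n/2$. For $c\le c_0$, the ratio $c/N$ stays below a fixed number less than $\pi/2$. Hence $q(c/N)\ge\delta(1+\log_+(1/c))$ for some $\delta=\delta(\epsilon)>0$. Since $q$ decreases on $(0,\infty)$, we also have
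$$Nq(c/N)\ge nq(c/n)+\epsilon n\,q(c/N).$$
For large $n$ and all $0<c\le c_0$, formula (2.1) now gives
$$e(W_N,Q_c)\le\frac c\pi e^{-2Nq(c/N)+o(n)}\le\exp\Big(-2nq(c/n)-\epsilon\delta n\big(1+\log_+(1/c)\big)\Big).$$

If $c\le\pi n/2$, the right-hand side is at most $\lambda_n(c)$ by (3.3). If $\pi n/2\le c\le c_0$, it is at most $n^{-A}\le\lambda_n(\pi n/2)\le\lambda_n(c)$. In both cases $e(W_N,Q_c)\le e_n(Q_c)$.

For $c\ge c_0$, we compare the captured variances:
$$\operatorname{tr}(P_{W_N}Q_c)\ge\operatorname{tr}(P_{W_N}Q_{c_0})\ge(1+\epsilon/2)n-1\ge n\ge\sum_{j<n}\lambda_j(c).\qquad\blacksquare$$

#### Lower bounds

**Lemma A.3.** *Let $J$ be a bounded open interval and $a\ge0$. If $\int_Jd_{V_n}(ns)^2ds\le e^{-2na+o(n)}$, then every limit function of $(V_n)$ satisfies $v\le-a$ on $J$.*

**Proof.** Fix a non-real $z$. The density of $h_z$ is bounded, and $v_n\le0$ on $\mathbb R$. By (A.1) and Jensen's inequality,
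$$v_n(z)-|\operatorname{Im}z|+a\,h_z(J)\le\frac1{2n}\log\int e^{2n(v_n+a1_J)}dh_z\le o(1).$$
Thus $v(z)\le|\operatorname{Im}z|-a\,h_z(J)$ almost everywhere. The right-hand side tends to $-a$ as $z\to s\in J$. The sub-mean inequality on small discs about $s$ completes the proof. $\blacksquare$

The next lemma is the key step. It applies to arbitrary spaces, which need not come from prescribing zeros.

**Lemma A.4.** *Let $p$ be a profile with $\mu_p\ge0$. Suppose that every limit function of $(V_n)$ satisfies $v\le-p$ on $\mathbb R$ and $v<0$ on $\mathcal I$. Then*
$$\liminf_n\frac{\dim V_n}n\ge\mu_p(\mathcal I).$$

**Proof.** Otherwise there are $J=[-a,a]\subset\mathcal I$ and $\epsilon>0$ with $\dim V_n\le(\mu_p(J)-3\epsilon)n$ along a subsequence. By (A.3), we can choose $R$ such that $(-R,R)\supset J\cup\operatorname{supp}p$ and $\mu_p([-R,R])\le2R/\pi+\epsilon$. Let $\Xi_n$ discretise the restriction of $\mu_p$ to $[-R,R]\setminus J$.

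The complex space $\operatorname{span}\{e^{i\pi jx}:j\in\mathbb Z,\ |\pi j|\le nR\}$ has dimension $2nR/\pi+O(1)$. On an element $f$ of this space, impose three sets of linear conditions:

- $f\perp V_n$;
- $\hat f$ vanishes on $n\Xi_n$, with multiplicities;
- $\hat f$ has a zero of order at least $\lfloor\epsilon n\rfloor$ at the point $in$.

There are at most $(2R/\pi-\epsilon+o(1))n$ conditions. For large $n$, some unit vector $f_n$ therefore satisfies them all.

Parseval's identity gives $\sum_{|\pi j|\le nR}|\hat f_n(\pi j)|^2=2$, so $\max_{[-R,R]}v_n\to0$. A subsequence of $v_n$ thus converges to a limit function $v$. By (A.5) and upper semicontinuity, $v(s_0)=0$ for some real $s_0$. The hypothesis forces $s_0\notin\mathcal I$.

In addition to the imposed zeros, $\hat f_n(\pi j)=0$ whenever $|\pi j|>nR$. Hence
$$\frac{\Delta v}{2\pi}\ge\mu_p|_{[-R,R]\setminus J}+\frac1\pi1_{|s|>R}\,ds+\epsilon\delta_i\ge\mu_p|_{\mathbb R\setminus J}+\epsilon\delta_i.$$
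It follows that $v-U_p$ is subharmonic on the connected set $\mathbb C\setminus J$. It is non-positive by (A.1), and at $s_0$ it equals $p(s_0)\ge0$. By the maximum principle, $v=U_p$ on $\mathbb C\setminus J$. This is impossible, because $U_p$ is harmonic near $i$ while the Riesz measure of $v$ has an atom there. $\blacksquare$

#### The obstacle problem

**Lemma A.5.** *There is a profile $p_*\ge q$ with $U_*=U_{p_*}\in\mathcal S$. The measure $\mu_*$ vanishes on $\{p_*>q\}$, and $\mu_*(\{0\})\ge1$. Moreover, $\{p_*>0\}=(-b,b)$ for some $b\ge\pi/2$, and $\kappa_*=\mu_*([-b,b])$.*

**Proof.** By (A.1), the competitors in (3.5) are exactly the subharmonic functions below $U_q$. Since $U_q$ is continuous, the upper semicontinuous regularisation of their supremum is again a competitor. So $U_*\in\mathcal S$.

Let $p_0=1.7\,\omega(\cdot/1.7)$. Appendix B.1 shows directly that $p_0\ge q$. By (A.4), $U_{p_0}(z)=1.7\,U_\omega(z/1.7)$ is subharmonic. Thus $U_{p_0}\le U_*\le U_q$.

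Consider a closed disc that either misses $\mathbb R$, or is small and centred at a real point where $U_*<-q$. Replacing $U_*$ in the disc by the Poisson integral of its boundary values gives another competitor. By maximality, $U_*$ is harmonic off the closed set $\{s\in\mathbb R:U_*(s)=-q(s)\}$. The continuity principle shows that $U_*$ is continuous away from $0$, and at $0$ it tends to $-\infty$.

Consequently $p_*=-U_*|_{\mathbb R}$ is a profile between $q$ and $p_0$; it is even by symmetry. In each half-plane, $|\operatorname{Im}z|-U_*$ is non-negative, harmonic and dominated by the Poisson integral of $p_0$. It is therefore the Poisson integral of its boundary values, so $U_*=U_{p_*}$.

Since $q-\omega$ is bounded, (A.4) gives $U_*\le U_q\le\log|z|+O(1)$ near $0$. Jensen's formula then gives $\mu_*(\{0\})\ge1$.

For $\lambda>1$, the function $\lambda U_*(z/\lambda)$ is a competitor, because $\lambda q(s/\lambda)\ge q(s)$. Thus $\lambda p_*(s/\lambda)\ge p_*(s)$, and $\{p_*>0\}$ is an interval $(-b,b)\supset\mathcal I$. There is no mass on $\pi/2\le|s|<b$, where $p_*>q$. There are no atoms at $\pm b$, where $U_*$ is finite. $\blacksquare$

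### A.3 Proof of the main theorems

The numerical bounds in Theorems 4.1 and 4.2 are proved in Appendix B.

**Proof of Theorem 4.1.** By Lemma A.5, Lemma A.1(c) applies with $p=p_*$ and $\nu=\mu_*|_{\mathcal I}$. Lemma A.2 gives the stated universal spaces. Letting $\epsilon\to0$ shows that $\limsup M(n,1;\mathcal K)/n\le\kappa_*$.

Conversely, let $V_n$ be $(n,C_n)$-universal. For $0<s<\pi/2$, formulas (2.1) and (3.4) give
$$\int_{-s}^sd_{V_n}(nt)^2dt=\frac{2\pi}n\,e(V_n,Q_{ns})\le e^{-2nq(s)+o(n)}.$$
By Lemma A.3, each limit function satisfies $v\le-q(s)$ on $(-s,s)$. By continuity of $q$, it follows that $v\le-q$ on $\mathbb R$. Hence $v<0$ on $\mathcal I$, and $v\le U_*$ by (3.5). Lemma A.4 with $p=p_*$ gives $\liminf\dim V_n/n\ge\kappa_*$. $\blacksquare$

**Proof of Theorem 4.2.** Take $p=\kappa_P\,\omega(\cdot/\kappa_P)\ge q$ and $\nu=\kappa_P\delta_0$. By (A.4), $\mu_p=\nu$ on $\{p>0\}$. The spaces $W_n(\nu)$ are of the form $\mathcal P_m$, so Lemmas A.1(c) and A.2 give the upper bound.

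Now put $m=M_P(n,C_n)$, and suppose that $m/n\to\kappa$ along a subsequence. Then $\kappa\ge\kappa_*\ge1$. The normalised Legendre polynomial $f$ of degree $m$ is orthogonal to $\mathcal P_m$, and
$$|\hat f(\xi)|^2=\frac{(2m+1)\pi}{\xi}J_{m+1/2}(\xi)^2,\qquad\xi>0.$$
Debye's asymptotic formula [9, §10.19] gives $\alpha^{-1}\log J_\alpha(\alpha s)\to-\omega(s)$ as $\alpha\to\infty$, locally uniformly on $(0,1)$. For $0<s<\min(\kappa,\pi/2)$, it follows that
$$e(\mathcal P_m,Q_{ns})\ge\frac1{2\pi}\int_{ns-1}^{ns}|\hat f|^2=e^{-2n\kappa\omega(s/\kappa)+o(n)}.$$
Comparison with (3.4) gives $\kappa\,\omega(s/\kappa)\ge q(s)$ for these $s$. If $\kappa<\pi/2$, letting $s\uparrow\kappa$ gives a contradiction. So the inequality holds for all $s$, and $\kappa\ge\kappa_P$. $\blacksquare$

**Proof of Theorem 4.3.** Write $K_\rho$ for the kernel of length scale $\rho$. Its spectral density is $(2\pi)^{-1/2}\rho\,e^{-\rho^2\xi^2/2}$. Let $V_n$ be $(n,C_n)$-universal for $\mathcal F_{SE}$.

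*Long length scales.* Fix $n$. Taylor's theorem gives $d_{\mathcal P_n}(\xi)\le\sqrt2\,|\xi|^n/n!$, so $e_n(K_\rho)=O(\rho^{-2n})$ as $\rho\to\infty$. Suppose that for some unit $f\perp V_n$, the transform $\hat f$ vanished at the origin to exact order $j<n$. Then (2.1) would give $e(V_n,K_\rho)\ge c\rho^{-2j}$ for large $\rho$, a contradiction. Thus $\mathcal P_n\subset V_n$. Lemma A.1(a), with $p=\omega$ and $\nu=\delta_0$, shows that every limit function of $(V_n)$ satisfies $v\le-\omega$ on $\mathbb R$.

*Short length scales.* Fix $0<\beta<\pi/2$, and put
$$\theta=\frac\pi{2\beta}-1>0,\qquad a=\frac\theta\beta,\qquad p(s)=\theta\sqrt{(\beta^2-s^2)_+}\ge a(\beta^2-s^2).$$
On $(-\beta,\beta)$ we have $Hp(s)=\theta s$, so $\mu_p=ds/(2\beta)$ there. Discretise this probability measure by $n$ equally spaced points. Lemma A.1(b) gives $n$-dimensional spaces with $d_{W_n}(ns)\le e^{-np(s)+o(n)}$.

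Choose $\rho^2=4a/n$, so that the spectral density at $ns$ is $(2\pi)^{-1/2}\rho\,e^{-2nas^2}$. Splitting (2.1) at $|\xi|=n\beta$ gives
$$e_n(K_\rho)\le e(W_n,K_\rho)\le e^{-2na\beta^2+o(n)}.$$
For $0<s<\beta$, universality then implies
$$\int_{-s}^sd_{V_n}(nt)^2dt\le e^{-2na(\beta^2-s^2)+o(n)}.$$
Since $s<\beta<\pi/2$ are arbitrary, Lemma A.3 shows that every limit function is negative on $\mathcal I$.

Lemma A.4 with $p=\omega$ now gives the lower bound
$$\mu_\omega(\mathcal I)=1+\frac2\pi\int_1^{\pi/2}\sqrt{1-s^{-2}}\,ds=\sqrt{1-\frac4{\pi^2}}+\frac2\pi\arcsin\frac2\pi=1.2105\ldots\qquad\blacksquare$$

**Proof of Theorem 4.4.** (i) The numbers $m(i)$ are non-decreasing. By Theorem 4.2 they are finite and $m(i)\sim\kappa_Pi$. Let $\Pi_i$ be the projection onto $\mathcal P_{m(i)}$, with $\Pi_0=0$.

Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $K_t$, and put $a_i=\operatorname{tr}((\Pi_i-\Pi_{i-1})K_t)\ge0$. Universality says that $\sum_{l\le i}a_l\ge\sum_{l\le i}\alpha_l$ for every $i$. Define $\beta_j$ and $b_j$ likewise for $K_x$.

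The $n$ largest products $\alpha_i\beta_j$ can be indexed by a downward closed set $\Lambda$, on which $ij\le n$. Summing along rows and then along columns gives
$$\sum_\Lambda a_ib_j\ge\sum_\Lambda\alpha_ib_j\ge\sum_\Lambda\alpha_i\beta_j.$$
The left-hand side is the variance captured by a subspace of the stated space. The right-hand side is the variance captured by $n$ KL terms. This proves universality.

For the dimension, choose $i_0$ so that $m(i)\le(\kappa_P+\epsilon)i$ for $i\ge i_0$. The summands with $\min(i,j)<i_0$ together span $O(n)$ dimensions. The others involve only $T_k(t)T_l(x)$ with $(k+1)(l+1)\le(\kappa_P+\epsilon)^2n$. There are at most $(\kappa_P+\epsilon)^2n\log n+O(n)$ such products. All total degrees are below $2m(n)$.

(ii) Normalise $K_t(0)=K_x(0)=1$. For $L\ge1$, approximate the process by its values at the cell centres of a uniform $\lceil L/\rho_t\rceil\times\lceil L/\rho_x\rceil$ grid. The mean-square error of this piecewise constant approximation is at most
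$$8\sup_{|h_1|,|h_2|\le1/L}\big(1-K_t(h_1)K_x(h_2)\big).$$
Fix $L$ so that this is at most $1/C$. When $\rho_t\rho_x=4L^2/n$, the grid has at most $n$ cells. An $(n,C)$-universal space $V$ then has $e(V,K)\le1$.

Put $\phi(\xi)=\|P_Ve^{i(\xi_1t+\xi_2x)}\|^2$. Then $0\le\phi\le4$, and $\int\phi=4\pi^2\dim V$ by Plancherel's theorem. Also $e(V,K)=\int(4-\phi)S$, where
$$S(\xi)=\rho_t\rho_xS_t(\rho_t\xi_1)S_x(\rho_x\xi_2)$$
is a probability density. Choose $\eta\in(0,1)$, independent of the length scales, so that
$$B=\{\xi:\ \eta<\rho_t|\xi_1|<1/\eta,\ \ \rho_x|\xi_2|>\eta\}$$
has $S$-mass at least $1/2$. Then
$$1\le\int_B\phi S\le\frac{4L^2}nS_t(\eta)S_x(\eta)\int_B\phi.\tag{A.6}$$
Take $\rho_t=\eta^{2j}$ for each integer $j\ge0$ with $\eta^{2j}\ge4L^2/n$. There are order $\log n$ such choices, and their sets $B$ are disjoint. Summing (A.6) gives $\dim V\ge cn\log n$.

Finally, suppose that $V$ has total degree $D$. Then $\phi(\xi)\le2\phi_1(\xi_1)$, where $\phi_1(\xi_1)=\|P_{\mathcal P_{D+1}}e^{i\xi_1t}\|^2$ has integral $2\pi(D+1)$. With $\rho_x=1$ and $\rho_t=4L^2/n$, the first inequality in (A.6) gives $1\le4\pi(D+1)\rho_tS_t(\eta)$. Hence $D\ge cn$ for large $n$. $\blacksquare$

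## B Numerical bounds on the constants

We use the following standard values of the elliptic integrals, rounded to five decimals.

| $k^2$ | $\mathbf K$ | $\mathbf E$ | $y=k/\mathbf E$ | $r(y)$ |
|---|---|---|---|---|
| 0.75 | 2.15652 | 1.21106 | $>0.71$ | $>0.94$ |
| 0.90 | 2.57809 | 1.10477 | $>0.85$ | $>0.86$ |
| 0.99 | 3.69564 | 1.01599 | $>0.97$ | $>0.65$ |

### B.1 The polynomial constant

For $\kappa>1$, the function $\kappa\,\omega(s/\kappa)+\log s$ has derivative $(1-\sqrt{\kappa^2-s^2})/s$ on $(0,\kappa)$. Its minimum is therefore
$$\kappa\operatorname{artanh}(1/\kappa)-1+\tfrac12\log(\kappa^2-1).$$
At $\kappa=1.7$ this exceeds $0.465$, while $\log(\pi/2)<0.452$. Hence
$$1.7\,\omega(s/1.7)\ge\log_+\frac{\pi}{2|s|}\ge q(s),$$
and $\kappa_P\le1.7$.

For the lower bound, take $k^2=0.9$ and $s=\pi k/(2\mathbf E(k))=1.3488\ldots$. Since $\mathbf E$ decreases, (3.2) gives
$$q(s)\ge\frac{\pi^2}{4\mathbf E(k)^2}\log\frac1k>0.106.$$
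With $w=\sqrt{1-(s/1.6)^2}=0.5378\ldots$, we have
$$1.6\,\omega(s/1.6)=1.6(\operatorname{artanh}w-w)<0.102.$$
As $\kappa\,\omega(s/\kappa)$ increases with $\kappa$, this proves $\kappa_P>1.6$.

### B.2 The optimal constant

Define
$$g(y)=\frac2{\pi^2y}\log\Big|\frac{1+y}{1-y}\Big|,\qquad G(y)=\int_0^yg.$$
For $y\le1$,
$$G(y)=\frac4{\pi^2}\sum_{j\ge0}\frac{y^{2j+1}}{(2j+1)^2}.$$
In particular $G(1)=1/2$. Substitution gives $G(1/y)=1-G(y)$. The function $g$ increases on $(0,1)$, and $g(0.98)<0.96$.

For the profile $\ell_y(s)=\log_+(\pi y/(2|s|))$, integration by parts gives
$$\frac2\pi H\ell_y(\pi Y/2)=G(y/Y),\qquad Y>0.\tag{B.1}$$

*Upper bound.* Take $p=\ell_1\ge q$. By (A.2) and (B.1),
$$\mu_p=\delta_0+\frac1\pi\big(1-g(2|s|/\pi)\big)\,ds.$$
Lemmas A.1(c) and A.2 therefore apply to the explicit measure
$$\nu=\delta_0+\frac1\pi\big(1-g(2|s|/\pi)\big)_+1_{\mathcal I}(s)\,ds.$$
On $[0.98,1)$ we have $g(y)\le0.21\log(2/(1-y))$. Hence
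$$\kappa_*\le\nu(\mathbb R)=\frac32+\int_0^1(g-1)_+\le\frac32+0.42\,e^{-1/0.21}<1.51.$$

*Lower bound.* The table and the monotonicity of $r$ give
$$p_*\ge q\ge0.08\,\ell_{0.71}+0.21\,\ell_{0.85}+0.65\,\ell_{0.97}.$$
Let $R=\pi Y/2>b$, so that $Y>1$. The kernel $1/(R-t)$ is positive on the support of $p_*$. By (A.3) and (B.1),
$$\mu_*([-R,R])\ge Y+0.08\,G(0.71/Y)+0.21\,G(0.85/Y)+0.65\,G(0.97/Y).$$
The right-hand side increases for $Y\ge1$, because $g<1$ on $(0,0.97]$. Six terms of the series give $G(0.71)>0.30$, $G(0.85)>0.38$ and $G(0.97)>0.46$. Letting $R\downarrow b$ and using Lemma A.5, we conclude that
$$\kappa_*\ge1+0.024+0.0798+0.299>1.40.\qquad\blacksquare$$
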